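\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs,tabularx}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vI}{\mathbf I}
\newcommand{\vD}{\mathbf D}
\newcommand{\vY}{\mathbf Y}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vgamma}{\boldsymbol\gamma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Online Pricing and Allocation\\ without a Common Demand Slope}
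\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Pricing and Allocation without a Common Demand Slope}
\institute{}
\maketitle

\begin{abstract}
A seller stocks $m$ supply nodes, posts one price to $n$ demand classes, observes demand, and serves it through a transportation LP. Xu, Wang, Wang, and Jiang obtained $\tO(\sqrt T)$ regret for this non-convex problem by translating each observation to other prices, which requires the same demand slope in every round. We show that the rate survives when price sensitivity changes arbitrarily. Against an adaptive adversary who chooses new linear demand curves in each round, with no bound on their size, our algorithm has regret $\tO(m^{3/2}\sqrt T)$ with high probability, and $n$ enters only through logarithms. A polynomial-time version has regret $\tO(m^{5/2}\sqrt T)$. The algorithm splits the LP value into layers and interpolates each layer across prices. Its analysis rests on a holomorphic extension of the regularized transportation value to an explicit sector of complex demands. For demand curves with $s$ bounded logarithmic derivatives, it attains regret $\tO(T^{(s+1)/(2s+1)})$, which is optimal even if mean demand is linear and known.
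\end{abstract}

\section{Introduction}
\label{sec:intro}
Customers are not equally sensitive to price on every day. A competitor's promotion, a holiday, or a change in who visits the store can steepen or flatten the demand curve as well as shift it. This matters to a seller with limited stock, whose profit depends on the whole distribution of demand at the posted price.

We study this issue in the pricing and allocation model of Xu, Wang, Wang, and Jiang \cite{xu2025}. There the seller commits to a stock vector and a single price, sees the demand of each class, and then solves a transportation LP to decide what to ship. The resulting objective is neither convex nor smooth. Their algorithm nevertheless has $\tO(\sqrt T)$ regret, because demand has the form $\va_t-\vb p$ with i.i.d.\ intercepts and one fixed slope vector $\vb$. Once $\vb$ is learned, the demand seen at one price determines what demand would have been, in that same round, at every other price.

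\begin{center}
\emph{Is $\sqrt T$ regret still possible if every round has its own slope?}
\end{center}

With demand $\va_t-\vb_tp$, the seller sees one point on a line that never recurs. The counterfactual demand cannot be recovered, and the average slope is not a substitute (Example~\ref{ex:translation}). Methods that use only continuity or monotonicity in price give regret $T^{2/3}$. We show that the answer is yes, even if an adaptive adversary chooses $\va_t$ and $\vb_t$.

Our algorithm, \emph{Layered Counterfactual Interpolation} (LCI), estimates no demand parameter. It writes the LP value as a telescoping sum of regularized values, whose $k$th term, or \emph{layer}, has size $O(2^{-k})$. As a function of the price that generated the demand, this layer is close to a known linear space of dimension $\tO(4^k)$, whatever line the adversary chose. Since demand is observed, the seller can evaluate each layer separately and extrapolate it to other prices by least squares. The second moment of such an estimate is on average the squared size times the dimension, which is $\tO(1)$ for every layer. Only $O(\log T)$ layers are needed.

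The dimension bound comes from the transportation structure. The regularized LP is solved by a damped scaling iteration, and this iteration remains well defined when demands are complex numbers with small argument. The admissible argument is independent of the size of the demands and depends only logarithmically on the size of the network.

\paragraph{Main results.} Here capacities, prices, and stocking costs are $O(1)$.
\begin{enumerate}
\item \textbf{Square-root regret for arbitrary slopes.} For any sequence of non-negative, non-increasing linear demand curves, LCI has regret $\tO(m^{3/2}\sqrt T)$ with high probability (Theorem~\ref{thm:main}). Up to logarithms, this also improves the bound $\tO((m^{3/2}+n)\sqrt T)$ of \cite{xu2025} in their own model, and it needs no bounds on noise or parameters.
\item \textbf{Polynomial time.} For polyhedral inventory sets, a change in one parameter gives a polynomial-time algorithm with regret $\tO(m^{5/2}\sqrt T)$ (Proposition~\ref{prop:poly}).
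\item \textbf{Nonlinear curves and a matching lower bound.} The $\sqrt T$ rate extends to changing mixtures of linear, exponential, and logit curves. For curves of smoothness $s$, the optimal rate is $T^{(s+1)/(2s+1)}$ up to logarithms (Corollary~\ref{cor:nonlinear} and Theorem~\ref{thm:lower}). The lower bound has a known linear mean demand, so it is the regularity of the realized curves that matters.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:alg} describes LCI, Section~\ref{sec:regret} states the guarantees and their ingredients, and Section~\ref{sec:discussion} lists limitations. Full proofs are in the appendix.

\section{Related Work}
\label{sec:related}
Table~\ref{tab:related} summarizes the closest results. We know of no earlier $\sqrt T$ bound for this problem with varying slopes, even i.i.d.\ ones.

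\paragraph{Pricing with inventory.}
The model is from \cite{xu2025}, which also proves an $\Omega(\min\{m,n\}\sqrt T)$ lower bound. For one product with additive noise and censored sales, Chen, Wang, and Zhou \cite{chen2024} obtain rate $\sqrt T$ under concavity and $T^{3/5}$ without it. Han, Ding, and Zhang \cite{han2026} add contexts and prove a $T^{(s+1)/(2s+1)}$ lower bound for $s$-smooth revenue. Zhang, Wang, and Luo \cite{zhang2026} allow an arbitrary stationary price-dependent demand law, with censoring and exogenous stock, and find the rate $T^{2/3}$. Without inventory, Wang, Chen, and Simchi-Levi \cite{wang2021} show that $s$-smooth mean demand gives rate $T^{(s+1)/(2s+1)}$. Their upper bound uses smoothness of the objective, which fails here at every change of LP basis.

\paragraph{Decision-dependent distributions.}
Observing demand is an instance of the performative feedback of Jagadeesan, Zrnic, and Mendler-D\"unner \cite{jagadeesan2022}. They obtain $\sqrt T$ regret for location families, the analogue of a fixed slope, and $T^{2/3}$ for Lipschitz dependence on a scalar decision. Like them, we separate the decision being evaluated from the decision that generated the data. That polynomial statistics of a random line are polynomial in the regressor is the basis of moment methods for random-coefficient regression \cite{beran1992}.

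\paragraph{Tools.}
The least-squares estimator and its variance bonus come from adversarial linear bandits \cite{dani2007,bartlett2008}. Our weight update is a variant of Catoni's influence function \cite{catoni2012}, and letting a master algorithm offset the regret of its subroutines follows \cite{agarwal2017}. Telescoping over accuracies is familiar from multilevel Monte Carlo \cite{giles2008} and algorithmic chaining \cite{cesabianchi2017}. The damped scaling iteration is adapted from unbalanced optimal transport \cite{chizat2018}. Entropic transport is known to be locally analytic by the implicit function theorem \cite{carlier2023,peyre2025}. We need an explicit domain, and obtain one by an induction in the spirit of Heilmann and Lieb \cite{heilmann1972}. The implementation uses the sampling method of Applegate and Kannan \cite{applegate1991} for nearly log-concave weights.

\begin{table}[t]
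\centering
\caption{Closest regret bounds, with logarithmic factors omitted.}
\label{tab:related}
\small
\begin{tabularx}{\linewidth}{@{}l@{\quad}X@{\quad}l@{\quad}l@{}}
\toprule
Work & Demand & Objective & Regret\\
\midrule
\cite{xu2025} & Linear, fixed slopes, i.i.d.\ intercepts & Transportation LP & $(m^{3/2}+n)\sqrt T$\\
\cite{jagadeesan2022} & Stationary location family & Lipschitz loss & $\sqrt T$\\
\cite{jagadeesan2022} & Stationary, Lipschitz in a scalar & Lipschitz loss & $T^{2/3}$\\
\cite{zhang2026} & Stationary, monotone, censored & One product & $T^{2/3}$\\
\cite{wang2021} & Stationary, $s$-smooth mean & No inventory & $T^{(s+1)/(2s+1)}$\\
\midrule
Here & Linear, adversarial slopes and intercepts & Transportation LP & $m^{3/2}\sqrt T$\\
Here & Adversarial $s$-smooth curves & Transportation LP & $T^{(s+1)/(2s+1)}$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Setup}
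\label{sec:setup}

\subsection{Model and regret criterion}
The horizon $T\ge4$ is known. Inventories lie in a non-empty compact set $\cI\subseteq\prod_{i=1}^m[0,\overline I_i]$ with $\overline I_i>0$. Prices lie in $\cP=[\underline p,\overline p]\subset\R_+$, of length $\Delta>0$. Stocking costs $\vgamma\in\R_+^m$ and shipping costs $C_{ij}\ge0$ are known. The fulfillment profit for demand $\vD\in\R_+^n$ is
\[
f(\vI,p,\vD):=\max\Bigl\{\sum_{i,j}(p-C_{ij})X_{ij}:\ X\ge0,\ \sum_jX_{ij}\le I_i,\ \sum_iX_{ij}\le D_j\Bigr\}.
\]
In round $t$ the environment chooses a curve $\vD_t:\cP\to\R_+^n$, which may depend on all earlier rounds. Without seeing it, the seller chooses $(\vI_t,p_t)\in\cI\times\cP$, possibly at random, and then observes only $\vY_t=\vD_t(p_t)$. Profit and regret are
\[
u_t(\vI,p):=f(\vI,p,\vD_t(p))-\ip{\vgamma}{\vI},\qquad
R_T:=\sup_{(\vI,p)\in\cI\times\cP}\sum_{t=1}^T\bigl(u_t(\vI,p)-u_t(\vI_t,p_t)\bigr).
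\]
Let $U:=\max\{\overline p,\|\vgamma\|_\infty\}\sum_i\overline I_i$. For i.i.d.\ curves, Azuma's inequality bounds the pseudo-regret of \cite{xu2025} by $R_T+O(U\sqrt{T\log(1/\delta)})$ with probability $1-\delta$.

In the algorithm and its analysis we choose units so that
\[
\textstyle\sum_i\overline I_i=1,\qquad \max\{\overline p,\|\vgamma\|_\infty\}=1.
\]
Regret in the original units is $U$ times as large. Now $0\le f\le1$, and $f$ is concave and non-decreasing in $(\vI,\vD)$. At most one unit is shipped, at a margin of at most one, so $f$ is $1$-Lipschitz in $p$ and in each $I_i$. Since $0\le\gamma_i\le1$, the function $u_t(\cdot,p)$ is $1$-Lipschitz in $\ell_1$.

\subsection{Assumptions}
Let $\cP_T:=\{\underline p+i\Delta/T:0\le i<T\}$.

\begin{assumption}[Monotone demand]
\label{ass:monotone}
Each $D_{t,j}$ is non-negative and non-increasing on $\cP$.
\end{assumption}

\begin{assumption}[$(J,\varepsilon)$-regular curves]
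\label{ass:regular}
The seller knows $\varepsilon\ge0$ and $J$ intervals in $\cP$ of positive length, called blocks, that cover $\cP_T$ and have the following property. For every $t$, $j$, and block $[c-\ell,c+\ell]$, there is a function $\widetilde D$ that is holomorphic on the disc $|z-c|<2\ell$, real at real points, and has non-negative real part, such that $e^{-\varepsilon}\widetilde D\le D_{t,j}\le e^{\varepsilon}\widetilde D$ on the block.
\end{assumption}

\subsection{Discussion of the regularity assumption}
Assumption~\ref{ass:regular} is unaffected by a change of units and places no bound on demand. For linear curves it follows from Assumption~\ref{ass:monotone}.

\begin{proposition}[Regular families]
\label{prop:families}
Under Assumption~\ref{ass:monotone}, the curves are $(J,\varepsilon)$-regular in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Each $D_{t,j}$ is affine. Then $J=\lceil\log_2T\rceil$ and $\varepsilon=0$.
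\item Each $D_{t,j}$ is a finite sum of non-negative non-increasing affine functions and functions $ae^{-bp}$ or $a/(1+e^{bp-a'})$, with $a\ge0$, $a'\in\R$, and $0\le b\le G$ for a known $G>0$. Then $J\le\lceil\log_2T\rceil+G\Delta$ and $\varepsilon=0$.
\item Each $D_{t,j}$ is positive and $|(\log D_{t,j})^{(i)}|\le G$ for $1\le i\le s$, with $s$ and $G$ known. Then any $J\ge J_0(G,\Delta)$ works, with $\varepsilon=G(\Delta/J)^s$.
\end{enumerate}
\end{proposition}
We call the curves in (c) \emph{$s$-smooth}.

\subsection{A simple example in which translation fails}
\begin{example}
\label{ex:translation}
Let $m=n=1$, $\cP=[0,1]$, and $I=3/4$. Let $D_t(p)=1+b_t(1/2-p)$, where $b_t$ is $0$ or $2$ with equal probability. At price $1/2$ the demand is always $1$. Translating it to price $3/4$ with the exact mean slope predicts sales of $3/4$. The true demand there is $1$ or $1/2$, so expected sales are $5/8$. Further observations at price $1/2$ do not reduce this error.
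\end{example}

\section{Algorithm: LCI}
\label{sec:alg}
LCI combines an estimator of the profit of every action with exponential weights over prices and inventories. Set
\[
\Lambda:=\lceil\log_2(2mnT)\rceil,\qquad \bar k:=\lceil\tfrac12\log_2T\rceil,\qquad H:=\log(8T^{m+3}/\delta),
\]
where $\delta\in(0,1)$ is the failure probability. Note that $\bar k+1\le\Lambda$ and $\sqrt T\le2^{\bar k}\le T$.

\paragraph{Inventory grid.}
Cut each side of $\prod_i[0,\overline I_i]$ into $T$ equal parts, and let $\cG$ be the set of centers of the $T^m$ resulting boxes. These points have positive coordinates but may lie outside $\cI$, so we use the penalized profit
\[
r_t(\vI,p):=f(\vI,p,\vD_t(p))-\chi(\vI)\in[-2,1],\qquad
\chi(\vI):=\ip{\vgamma}{\vI}+\dist_1(\vI,\cI).
\]
If $\vI'$ is an $\ell_1$-nearest point of $\cI$ to $\vI$, then $u_t(\vI',p)\ge r_t(\vI,p)$.

\paragraph{Regularized fulfillment values.}
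Fix $\vI\in\cG$, $p\in\cP$, and $\vD\in\R_+^n$. Define capped demands and margins by
\[
d_j:=\frac{D_j}{1+D_j/T},\quad \mu_{ij}:=p-C_{ij}\quad(1\le j\le n),\qquad d_0:=1,\quad\mu_{i0}:=0.
\]
The extra class $0$ absorbs unsold stock. At level $k\in\{0,\ldots,\bar k\}$, use
\[
\tau_k:=\frac{2^{-k}}{\Lambda},\qquad\rho_k:=2^{k+2},\qquad\alpha_k:=\frac{\tau_k}{\rho_k}=\frac{4^{-k}}{4\Lambda}.
\]
Dropping the subscript $k$, put $S_j(x):=1+\sum_ie^{\mu_{ij}/\tau+x_i}$ and
\begin{equation}
F_k(\vI,p,\vD):=\min_{x\in\R^m}\cL(x;d),\qquad
\cL(x;d):=\rho\sum_{i=1}^mI_i(e^{-\alpha x_i}-1)+\tau\sum_{j=0}^nd_j\log S_j(x).
\label{eq:F}
\end{equation}
This is a smoothed dual of the LP, with shadow price $-\tau x_i$ at node $i$. The objective is convex, and its stationarity condition is $x=\Phi(x;d)$, where
\begin{equation}
\Phi_i(x;d):=\frac1{1+\alpha}\Bigl(\log I_i-\log\sum_{j=0}^n\frac{d_je^{\mu_{ij}/\tau}}{S_j(x)}\Bigr).
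\label{eq:Phi}
\end{equation}
Each $\log S_j$ is $1$-Lipschitz in $\ell_\infty$, so $\Phi(\cdot;d)$ is an $\ell_\infty$-contraction with factor $1/(1+\alpha)$. Hence the minimizer exists and is the limit of the iterates of $\Phi$.

\paragraph{Layers.}
Let $\widehat F_k$ be any deterministic approximation of $F_k$ with error at most $1/T$. Define
\[
h_0:=\widehat F_0-\chi(\vI),\qquad h_k:=\widehat F_k-\widehat F_{k-1}\quad(1\le k\le\bar k).
\]

\paragraph{Counterfactual interpolation.}
At level $k$, cut every block into $8/\alpha_k=32\Lambda4^k$ equal \emph{cells}, and assign each price of $\cP_T$ to one cell containing it. Let $V_k$ be the space of functions on $\cP_T$ that agree with a polynomial of degree less than $4\Lambda$ on the prices assigned to each cell. Then
\begin{equation}
\dim V_k\le128J\Lambda^24^k.
\label{eq:dim}
\end{equation}
The price $p_t$ will be drawn from a distribution $q_t$ with full support on $\cP_T$. Let $K_{t,k}(p,z):=\sum_i\phi_i(p)\phi_i(z)$ for an orthonormal basis $(\phi_i)$ of $V_k$ in $L^2(q_t)$. This kernel does not depend on the basis. The estimator is
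\begin{equation}
\widetilde r_t(\vI,p):=\sum_{k=0}^{\bar k}K_{t,k}(p,p_t)\,h_k(\vI,p,\vY_t).
\label{eq:estimator}
\end{equation}
Each layer is evaluated with the margins of the candidate price $p$ and the demand seen at the posted price $p_t$. The kernel corrects for this mismatch on average.

\paragraph{Optimism bonus.}
With $\varepsilon':=8\varepsilon+4/T$, define
\[
e_t(p):=\frac4{\sqrt T}+\varepsilon'\sum_{k=0}^{\bar k}\bigl(1+\E_{z\sim q_t}|K_{t,k}(p,z)|\bigr),\qquad
v_t(p):=64\Lambda\sum_{k=0}^{\bar k}4^{-k}K_{t,k}(p,p).
\]
These will bound the bias and second moment of \eqref{eq:estimator}. Set $\bar v:=2^{13}J\Lambda^4$ and $\eta:=\min\{1/8,\sqrt{H/(T\bar v)}\}$. Unreliable estimates are discarded:
\[
\bigl(\widehat r_t(\vI,p),\beta_t(p)\bigr):=
\begin{cases}
\bigl(\widetilde r_t(\vI,p),\ e_t(p)+\eta v_t(p)\bigr)&\text{if }e_t(p)+\eta v_t(p)\le2,\\
(0,2)&\text{otherwise.}
\end{cases}
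\]

\begin{algorithm}[t]
\caption{LCI}
\label{alg:lci}
\small
\begin{algorithmic}[1]
\Require horizon $T$, blocks, tolerance $\varepsilon$, failure probability $\delta$, parameter $\kappa\ge1$.
\State Set $\omega_1(p)=w_1(\vI,p)=1$ for all $p\in\cP_T$ and $\vI\in\cG$.
\For{$t=1,\ldots,T$}
\State Let $q_t\propto\omega_t$ and $\pi_t(\cdot\mid p)\propto w_t(\cdot,p)$.
\State Independently draw $p_t\sim q_t$ and, for every $p\in\cP_T$, an inventory $\vI_t^p\sim\pi_t(\cdot\mid p)$.
\State Post $p_t$, stock an $\ell_1$-nearest point $\vI_t\in\cI$ to $\vI_t^{p_t}$, and observe $\vY_t$.
\State Let $Z_t(\vI,p)=\bigl(1+\eta\widehat r_t(\vI,p)+\eta^2\widehat r_t(\vI,p)^2\bigr)^{1/\kappa}$.
\State Set $w_{t+1}(\vI,p)=w_t(\vI,p)Z_t(\vI,p)$ and $\omega_{t+1}(p)=\omega_t(p)Z_t(\vI_t^p,p)e^{4\eta\beta_t(p)}$.
\State For each $p$ whose bonuses since its last reset sum to at least $H/\eta$, reset $w_{t+1}(\cdot,p)=1$.
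\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lci} gives the policy. The choice $\kappa=1$ has the best regret, and enumerating $\cG$ implements it in polynomial time for fixed $m$. The choice $\kappa=H$, together with the resets, keeps the inventory weights close to log-concave, so that they can be sampled without enumeration.

\begin{proposition}[Polynomial-time implementation]
\label{prop:poly}
Let $\cI$ be a rational polytope given by linear inequalities, and let $\kappa=H$. There is an implementation of LCI that satisfies the bound of Theorem~\ref{thm:main} with probability at least $1-\delta$. Its running time is polynomial in $m$, $n$, $T$, $J$, $\log(1/\delta)$, and the description length of $\cI$ and $(\overline I_i)$, counting real arithmetic, $\exp$, and $\log$ at unit cost.
\end{proposition}

\section{Regret Analysis}
\label{sec:regret}
Throughout, $\tO$ hides powers of $\log(mnT/\delta)$.

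\begin{theorem}[High-probability regret]
\label{thm:main}
Under Assumptions~\ref{ass:monotone} and~\ref{ass:regular}, with probability at least $1-\delta$, LCI satisfies
\[
R_T\le C\kappa U\bigl(\Lambda^2\sqrt{JHT}+\Lambda^{3/2}\varepsilon T\bigr)
\]
for a universal constant $C$. In particular, if $\vD_t(p)=\va_t-\vb_tp\ge0$ on $\cP$ with $\vb_t\ge0$, and $(\va_t,\vb_t)$ is chosen by an adaptive adversary, then $\kappa=1$ gives
\[
R_T=\tO\bigl(U\sqrt{mT}\bigr).
\]
\end{theorem}

\paragraph{Proof overview.}
Lemma~\ref{lem:approx} shows that the layers are small. Lemmas~\ref{lem:holo} and~\ref{lem:layers} show that they are close to the spaces $V_k$. Lemma~\ref{lem:estimator} combines these facts into bias and variance bounds, and a potential argument turns those into regret. In the lemmas, $\vI\in\cG$, $p\in\cP_T$, and $0\le k\le\bar k$ are arbitrary. We write $\E_t$ for expectation given $\vD_t$ and everything that precedes the seller's draws in round $t$.

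\begin{lemma}[Regularization error]
\label{lem:approx}
Let $f^\circ:=f(\vI,p,(d_1,\ldots,d_n))$. Then
\[
0\le f(\vI,p,\vD)-f^\circ\le1/T,\qquad 0\le F_k(\vI,p,\vD)-f^\circ\le3\cdot2^{-k}.
\]
If $e^{-\varepsilon}\vD\le\vD'\le e^{\varepsilon}\vD$, then $|F_k(\vI,p,\vD)-F_k(\vI,p,\vD')|\le4\varepsilon$.
\end{lemma}
\emph{Sketch.} Weak duality gives the lower bound on $F_k$. The minimizer in \eqref{eq:F} defines a flow, and the first term of $\cL$ pays for the amount by which this flow exceeds the stock.

\medskip
Let $\cS_\theta:=\{re^{\mathrm i\vartheta}:r\ge0,\ |\vartheta|\le\theta\}$.

\begin{lemma}[Holomorphic extension]
\label{lem:holo}
Let $z_0\in\R$. Suppose $D_1,\ldots,D_n$ are holomorphic on $|z-z_0|<R$, real at real points, and take values in $\cS_{\alpha_k}$. Then $z\mapsto F_k(\vI,p,\vD(z))$ extends from the real diameter to a holomorphic function on the disc. Its modulus is at most $20nT^2$ on $|z-z_0|\le R/2$.
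\end{lemma}
\emph{Sketch.} If $|\im x_i|\le1$ for all $i$, the sum in \eqref{eq:Phi} has argument at most $1+\alpha$ in absolute value. The factor $1/(1+\alpha)$ returns $\Phi(x;d)$ to the same strip.

\begin{lemma}[Structure of the layers]
\label{lem:layers}
We have $|h_k|\le8\cdot2^{-k}$ and
\[
\Bigl|\sum_{k=0}^{\bar k}h_k(\vI,p,\vD_t(p))-r_t(\vI,p)\Bigr|\le\frac4{\sqrt T}.
\]
Moreover, $z\mapsto h_k(\vI,p,\vD_t(z))$ is within $\varepsilon'$ of an element of $V_k$, uniformly on $\cP_T$.
\end{lemma}
\emph{Sketch.} By the Schwarz lemma, a function with positive real part has small argument near the real axis. Lemma~\ref{lem:holo} therefore applies around each cell, and we truncate the Taylor series.

\begin{lemma}[Bias and variance]
\label{lem:estimator}
We have $|\E_t\widetilde r_t(\vI,p)-r_t(\vI,p)|\le e_t(p)$ and $\E_t\widetilde r_t(\vI,p)^2\le v_t(p)$. Furthermore,
\[
\E_{p\sim q_t}e_t(p)\le\bar e:=\frac4{\sqrt T}+3\Lambda^{3/2}\varepsilon',\qquad \E_{p\sim q_t}v_t(p)\le\bar v.
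\]
\end{lemma}
\emph{Sketch.} The kernel reproduces $V_k$, and its diagonal averages to $\dim V_k$. The factor $4^k$ in \eqref{eq:dim} cancels the squared size $4^{-k}$ of the layer.

\paragraph{Proof roadmap for Theorem~\ref{thm:main}.}
At each price, the bonus compensates for estimation error and for the cost of resets. The log-weight of a price therefore nearly dominates the scaled cumulative profit of its best inventory. The total weight grows with the seller's own expected profit plus the average bonus, which is at most $\bar e+\eta\bar v$. Comparing the two gives regret of order $\kappa(H/\eta+\eta\bar vT+\bar eT)$.

\begin{corollary}[Nonlinear curves]
\label{cor:nonlinear}
Take $\kappa=1$. For the mixtures in Proposition~\ref{prop:families}(b), $R_T=\tO(U\sqrt{m(1+G\Delta)T})$ with probability at least $1-\delta$. For $s$-smooth curves, $R_T=\tO(U\sqrt m\,T^{(s+1)/(2s+1)})$ with the same probability, with constants depending on $s$, $G$, and $\Delta$.
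\end{corollary}
This follows by substituting Proposition~\ref{prop:families} into Theorem~\ref{thm:main}, with $J=\max\{J_0,\lceil T^{1/(2s+1)}\rceil\}$ in the second case.

\paragraph{Dependence on $m$ and $n$.}
With bounded capacities, prices, and stocking costs, $U=O(m)$. For linear curves the regret is then $\tO(m^{3/2}\sqrt T)$ when $\kappa=1$ and $\tO(m^{5/2}\sqrt T)$ when $\kappa=H$. The term $n\sqrt T$ in \cite{xu2025} is a sum of $n$ slope errors and has no counterpart here.

\paragraph{Minimax optimality in $T$.}
Theorem~2 of \cite{xu2025} gives expected pseudo-regret $\Omega(\min\{m,n\}\sqrt T)$ for large $T$, on instances with $\cI=[0,1]^m$, $\cP=[0,1]$, a fixed slope, and i.i.d.\ intercepts. So Theorem~\ref{thm:main} is optimal in $T$ for linear curves, up to logarithms. The next result does the same for $s$-smooth curves. Its case $s=1$ shows that linearity of mean demand alone does not give $\sqrt T$ regret.

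\begin{theorem}[Lower bound with known linear mean demand]
\label{thm:lower}
For every integer $s\ge1$ there are $G,c_s>0$ such that the following holds. Let $m=n=1$, $\cI=\{10\}$, $\cP=[3,4]$, and $\gamma=C=0$. For every $T\ge4$ and every policy, there is an i.i.d.\ sequence of decreasing $s$-smooth curves with constant $G$ such that $\E D_t(p)=25-7p/2$ for all $p$, and
\[
\E R_T\ge c_sT^{(s+1)/(2s+1)}.
\]
\end{theorem}
\emph{Proof idea.} We use the bump construction of continuum-armed bandits \cite{kleinberg2004,wang2021}, but place the bump in the spread of demand. On one unknown price interval, some demand moves from days with a stockout to days without one. Sales increase while mean demand stays the same.

\section{Discussion and Conclusion}
\label{sec:discussion}
The $\sqrt T$ rate for pricing with transportation recourse does not depend on recovering counterfactual demand. Observed demand gives nearly unbiased estimates of counterfactual \emph{profit} whenever each realized curve is regular, even if the curves of different rounds are unrelated.

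Several limitations remain. We use uncensored demand and a single price. Lines that reach zero inside the price range and are truncated there are not covered by Proposition~\ref{prop:families}. We do not determine the optimal power of $m$, and polynomial time costs a further factor $\tO(m)$. The constants and logarithmic factors are large, and we make no claim about practical performance.

\appendix
\section{Proof Details}
We prove the four lemmas and the main theorem first, followed by the two propositions and the lower bound.

\subsection{Proof of Lemma~\ref{lem:approx}}
\paragraph{Capping.}
Since $d_j\le D_j$, we have $f^\circ\le f$. An optimal flow for $\vD$ has column sums $c_j\le\min\{D_j,1\}$, so $d_j\ge c_j/(1+c_j/T)\ge c_j/(1+1/T)$. Dividing the flow by $1+1/T$ makes it feasible for the capped demands. Hence $f^\circ\ge f/(1+1/T)\ge f-1/T$.

\paragraph{Lower bound on $F_k$.}
Take an optimal flow $X$ for $f^\circ$ and send all unsold stock to class $0$. Row $i$ now sums to $I_i$, and column $j$ sums to at most $d_j$ for $0\le j\le n$. For every $x$,
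\[
\tau\log S_j(x)\ge\max\{0,\max_i(\mu_{ij}+\tau x_i)\},\qquad\rho(e^{-\alpha x_i}-1)\ge-\tau x_i.
\]
Therefore $\cL(x;d)\ge-\tau\sum_iI_ix_i+\sum_{i,j}X_{ij}(\mu_{ij}+\tau x_i)=f^\circ$.

\paragraph{Upper bound on $F_k$.}
Discard classes with $d_j=0$. At the minimizer $x$, put $X_{ij}:=d_je^{\mu_{ij}/\tau+x_i}/S_j$ and $y_i:=-\alpha x_i$. Column $j$ sums to $c_j=d_j(1-1/S_j)\le d_j$. By stationarity, row $i$ sums to $I_ie^{y_i}$. Let $\Xi:=\sum_iI_i(e^{y_i}-1)^+$ be the total excess over the stock. Removing $\Xi$ units of flow restores feasibility, so
\begin{equation}
\sum_{i,j}\mu_{ij}X_{ij}\le f^\circ+\Xi,\qquad\sum_{i,j}X_{ij}\le1+\Xi.
\label{eq:excess}
\end{equation}
From $\log S_j\le S_j-1$ we get $(d_j/S_j)\log S_j\le c_j$. Consequently
\[
\tau d_j\log S_j\le\tau c_j(\log S_j+1)=\sum_iX_{ij}\Bigl(\mu_{ij}+\tau x_i+\tau\log\frac{ed_j}{X_{ij}}\Bigr).
\]
Let $A:=m\sum_jd_j\le2mnT$. The inequality $\log y\le y-1$ gives $X_{ij}\log(ed_j/X_{ij})\le X_{ij}\log A+d_j/A$. Thus
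\[
\tau\sum_{i,j}X_{ij}\log\frac{ed_j}{X_{ij}}\le\tau\bigl(\Lambda(1+\Xi)+1\bigr)\le2\cdot2^{-k}+\Xi.
\]
Combining these bounds with \eqref{eq:excess} and $\tau x_i=-\rho y_i$ yields
\[
F_k\le f^\circ+2\cdot2^{-k}+\sum_iI_i\Bigl[2(e^{y_i}-1)^+-\rho\,(y_ie^{y_i}-e^{y_i}+1)\Bigr].
\]
The bracket is non-positive for $y_i\le0$. For $y_i\ge0$ its derivative is $e^{y_i}(2-\rho y_i)$, so its maximum is $\rho(e^{2/\rho}-1)-2\le4/\rho=2^{-k}$. Since $\sum_iI_i\le1$, the upper bound follows. In particular, $0\le F_k\le4$.

\paragraph{Stability.}
Each $d_j$ is concave and increasing in $D_j$, and $\log S_j\ge0$. Hence $F_k$ is concave and non-decreasing in $\vD$. It is non-negative at $\vD=0$, so
\[
F_k(\vI,p,\vD')\ge F_k(\vI,p,e^{-\varepsilon}\vD)\ge e^{-\varepsilon}F_k(\vI,p,\vD)\ge F_k(\vI,p,\vD)-4\varepsilon.
\]
The hypothesis is symmetric in $\vD$ and $\vD'$. \qed

\subsection{Proof of Lemma~\ref{lem:holo}}
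We use a standard estimate. Suppose $g(z)=\sum_{l\ge0}g_l(z-z_0)^l$ satisfies $|\im g|\le1$ on $|z-z_0|<R$. For $l\ge1$ and $r<R$,
\[
g_lr^l=\frac{\mathrm i}{\pi}\int_0^{2\pi}\im g(z_0+re^{\mathrm i\vartheta})\,e^{-\mathrm il\vartheta}\,d\vartheta,
\]
so $|g_l|\le2R^{-l}$. Summing the series gives
\begin{equation}
|g(z)-g(z_0)|\le\frac{2|z-z_0|}{R-|z-z_0|}.
\label{eq:strip}
\end{equation}

\paragraph{An invariant strip.}
The capped demands $d_j(z)$ are holomorphic. For $j\ge1$ and $D_j(z)\ne0$, the number $1/d_j=1/D_j+1/T$ lies in $\cS_\alpha$ and has real part at least $1/T$. Hence $d_j(z)\in\cS_\alpha$ and $|d_j(z)|\le T$ throughout the disc.

Let $x\in\mathbb C^m$ satisfy $|\im x_i|\le1$ for all $i$. Sectors of half-angle less than $\pi/2$ are pointed convex cones, so $S_j(x)\in\cS_1$ and $\re S_j(x)\ge1$. Every term of the sum in \eqref{eq:Phi} then lies in $\cS_{1+\alpha}$, and the term $j=0$ is non-zero. Since $1+\alpha\le5/4<\pi/2$, the sum is a non-zero element of $\cS_{1+\alpha}$. With the principal logarithm, $\Phi(x;d(z))$ is therefore defined and satisfies $|\im\Phi_i|\le1$.

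\paragraph{Passing to the limit.}
By induction, the iterates $x^{(0)}=0$ and $x^{(l+1)}(z)=\Phi(x^{(l)}(z);d(z))$ are holomorphic with imaginary parts bounded by $1$. For real $z$ they converge to the minimizer in \eqref{eq:F}. In particular they are bounded at $z_0$, and \eqref{eq:strip} makes them locally uniformly bounded. By Vitali's theorem they converge on the disc to a holomorphic $x(z)$ with $|\im x_i(z)|\le1$. The required extension is $\cL(x(z);d(z))$.

\paragraph{Size of the extension.}
At $z_0$ we have
\begin{equation}
\rho\sum_iI_ie^{-\alpha x_i}+\tau\sum_jd_j\log S_j=F_k+\rho\sum_iI_i\le4+\rho\le2\rho,
\label{eq:center}
\end{equation}
and all terms on the left are non-negative. As $d_0=1$ and $\mu_{ij}\le1$, this gives $0\le\tau\log S_j\le1+\tau\log S_0\le1+2\rho$ at $z_0$. Both $x_i(z)$ and $\log S_j(x(z))$ have imaginary parts bounded by $1$. By \eqref{eq:strip}, they differ from their values at $z_0$ by at most $2$ when $|z-z_0|\le R/2$. On that set,
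\[
|\cL(x(z);d(z))|\le(2\rho e^{2\alpha}+\rho)+(nT+1)(2\rho+3)\le5\rho+3\rho(nT+1)\le20nT^2,
\]
using $4\le\rho\le4T$ and $nT\ge4$. \qed

\subsection{Proof of Lemma~\ref{lem:layers}}
For $k\ge1$, Lemma~\ref{lem:approx} gives $|h_k|\le6\cdot2^{-k}+2/T\le8\cdot2^{-k}$. For $k=0$, use $0\le F_0\le4$ and $0\le\chi\le2$. The layers sum to $\widehat F_{\bar k}-\chi$, and $-2/T\le\widehat F_{\bar k}-f\le3/\sqrt T+1/T$. This proves the first two claims.

Fix a level-$k$ cell with center $z_0$ in a block of half-length $\ell$, and let $\widetilde D_j$ be the functions of Assumption~\ref{ass:regular}. They are holomorphic on $|z-z_0|<\ell$. By the open mapping theorem, each is identically zero or has positive real part. In the second case,
\[
\xi(z):=\frac{\widetilde D_j(z)-\widetilde D_j(z_0)}{\widetilde D_j(z)+\widetilde D_j(z_0)}
\]
maps this disc into the unit disc and vanishes at $z_0$. The Schwarz lemma gives $|\xi(z)|\le|z-z_0|/\ell$, so
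\[
|\arg\widetilde D_j(z)|=\Bigl|\arg\frac{1+\xi}{1-\xi}\Bigr|\le2\arctan|\xi|\le\frac{2|z-z_0|}{\ell}.
\]
Lemma~\ref{lem:holo} thus applies with $R=\alpha_k\ell/2$, and the cell is the interval $|z-z_0|\le R/4$. Expand $F_k(\vI,p,\widetilde\vD(z))$ at $z_0$ and keep the terms of degree less than $4\Lambda$. Their coefficients are real. By Cauchy's estimates on the circle of radius $R/2$, the remainder on the cell is at most $40nT^22^{-4\Lambda}\le1/T$.

Replacing $\widetilde\vD$ by $\vD_t$ costs $4\varepsilon$ by Lemma~\ref{lem:approx}, and replacing $F_k$ by $\widehat F_k$ costs $1/T$. For $k\ge1$ the same argument applies to $F_{k-1}$ on the same cell, since $\cS_{\alpha_k}\subset\cS_{\alpha_{k-1}}$. The term $\chi(\vI)$ is constant in $z$. The total error is at most $2(4\varepsilon+2/T)=\varepsilon'$. \qed

\subsection{Proof of Lemma~\ref{lem:estimator}}
Write $K=K_{t,k}$, and let $\E_z$ and $\E_p$ denote averages under $q_t$. Orthonormality gives
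\[
\E_zK(p,z)P(z)=P(p)\quad(P\in V_k),\qquad\E_zK(p,z)^2=K(p,p),\qquad\E_pK(p,p)=\dim V_k.
\]
Fix $(\vI,p)$, put $g(z):=h_k(\vI,p,\vD_t(z))$, and take $P\in V_k$ with $|g-P|\le\varepsilon'$. The first identity yields
\[
|\E_zK(p,z)g(z)-g(p)|\le\varepsilon'\bigl(1+\E_z|K(p,z)|\bigr).
\]
Summing over $k$ and using Lemma~\ref{lem:layers} proves the bias bound. Cauchy--Schwarz over the at most $\Lambda$ layers, the bound $h_k^2\le64\cdot4^{-k}$, and the second identity give $\E_t\widetilde r_t^2\le v_t(p)$. The third identity and \eqref{eq:dim} give
\[
\E_pv_t(p)\le64\Lambda\sum_{k=0}^{\bar k}4^{-k}\cdot128J\Lambda^24^k\le\bar v.
\]
Finally, choose each basis function to be supported on one cell. Then $K(p,z)=0$ unless $p$ and $z$ are assigned to the same cell $A$, and $\sum_{p,z\in A}q_t(p)q_t(z)K(p,z)^2\le4\Lambda$. Cauchy--Schwarz within each cell gives
\[
\E_p\E_z|K(p,z)|\le\sum_Aq_t(A)\sqrt{4\Lambda}=2\sqrt\Lambda.
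\]
Hence $\E_pe_t(p)\le\bar e$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We prove the bound with probability $1-\delta/2$, leaving the remainder for Proposition~\ref{prop:poly}.

\paragraph{One-step inequalities.}
Let $\zeta:=\eta/\kappa$. For every real $y$, we have $1+y+y^2>0$ and $(1+y+y^2)(1-y+y^2)\ge1$. Together with Lemma~\ref{lem:estimator}, this gives, for either choice of sign,
\begin{equation}
\E_tZ_t(\vI,p)^{\pm\kappa}\le1\pm\eta r_t(\vI,p)+\eta\beta_t(p).
\label{eq:step1}
\end{equation}
If the estimate was discarded, \eqref{eq:step1} holds because $Z_t=1$ and $|r_t|\le2=\beta_t(p)$. Jensen's inequality and $(1+y)^{1/\kappa}\le1+y/\kappa$ then give
\begin{equation}
\E_tZ_t(\vI,p)^{\pm1}\le1\pm\zeta r_t(\vI,p)+\zeta\beta_t(p).
\label{eq:step2}
\end{equation}
Let $\bar r_t(p)$ and $\bar Z_t(p)$ be the averages of $r_t(\cdot,p)$ and $Z_t(\cdot,p)$ under $\pi_t(\cdot\mid p)$. Put $g_t:=\sum_pq_t(p)\bar r_t(p)$, $\Omega_t:=\sum_p\omega_t(p)$, and $\bar\beta:=\bar e+\eta\bar v$. Since $\beta_t\le e_t+\eta v_t$, the $q_t$-average of $\beta_t$ is at most $\bar\beta$.

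As $4\eta\beta_t\le1$, we have $e^{4\eta\beta_t}\le1+8\eta\beta_t$. Also $1+\zeta\bar r_t+\zeta\beta_t\le3/2$. The draws $\vI_t^p$ are conditionally independent of $p_t$, so \eqref{eq:step2} implies
\begin{equation}
\E_t\frac{\Omega_{t+1}}{\Omega_t}\le\sum_pq_t(p)\bigl(1+\zeta\bar r_t(p)+\zeta\beta_t(p)\bigr)\bigl(1+8\eta\beta_t(p)\bigr)\le1+\zeta g_t+13\eta\bar\beta.
\label{eq:step3}
\end{equation}

\paragraph{The good event.}
Suppose $M_t>0$ is determined by the end of round $t$ and $\E_tM_t\le1+a_t$, where $a_t$ is determined before the draws of round $t$. On any fixed interval of rounds, $\E\prod_tM_te^{-a_t}\le1$. By Markov's inequality, $\sum_t\log M_t\le\sum_ta_t+H$ except with probability $e^{-H}$.

Apply this to \eqref{eq:step1} and divide by $\kappa$. For each $(\vI,p)$ and each interval $\mathcal T\subseteq\{1,\ldots,T\}$, we obtain
\begin{equation}
\Bigl|\sum_{t\in\mathcal T}\bigl(\log Z_t(\vI,p)-\zeta r_t(\vI,p)\bigr)\Bigr|\le\zeta\sum_{t\in\mathcal T}\beta_t(p)+\frac H\kappa.
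\label{eq:Ea}
\end{equation}
Next apply it over all $T$ rounds to $\bar Z_t(p)$, $1/Z_t(\vI_t^p,p)$, and $\Omega_{t+1}/\Omega_t$, using \eqref{eq:step2} and \eqref{eq:step3}. With $B(p):=\sum_{t\le T}\beta_t(p)$,
\begin{align}
\textstyle\sum_t\log\bar Z_t(p)&\le\textstyle\zeta\sum_t\bar r_t(p)+\zeta B(p)+H,\label{eq:Eb}\\
\textstyle\sum_t\log Z_t(\vI_t^p,p)&\ge\textstyle\zeta\sum_t\bar r_t(p)-\zeta B(p)-H,\label{eq:Ec}\\
\log\Omega_{T+1}&\le\textstyle\log T+\zeta\sum_tg_t+13\eta T\bar\beta+H.\label{eq:Ed}
\end{align}
By the Azuma--Hoeffding inequality, except with probability $e^{-H}$,
\begin{equation}
\textstyle\sum_tr_t(\vI_t^{p_t},p_t)\ge\sum_tg_t-3\sqrt{TH}.
\label{eq:Ee}
\end{equation}
These are at most $2T^{m+3}+2T+2\le4T^{m+3}$ one-sided events. They all hold with probability at least $1-\delta/2$, and we assume this from now on.

\paragraph{The weight of a fixed price.}
Fix $(\vI,p)\in\cG\times\cP_T$. The resets of $p$ divide the horizon into at most $1+\eta B(p)/H$ epochs. Over one epoch, the product of the $\bar Z_t(p)$ telescopes:
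\[
\prod_t\bar Z_t(p)=T^{-m}\sum_{\vI'\in\cG}\prod_tZ_t(\vI',p)\ge e^{-H}\prod_tZ_t(\vI,p).
\]
Summing logarithms over the epochs gives
\[
\textstyle\sum_t\log\bar Z_t(p)\ge\sum_t\log Z_t(\vI,p)-H-\eta B(p).
\]
Apply \eqref{eq:Ec}, \eqref{eq:Eb}, this inequality, and \eqref{eq:Ea}, in that order. Since $\zeta\le\eta$,
\[
\log\omega_{T+1}(p)=4\eta B(p)+\sum_t\log Z_t(\vI_t^p,p)\ge\zeta\sum_tr_t(\vI,p)-4H.
\]
Comparing with \eqref{eq:Ed} and using $\log T\le H$, we get
\begin{equation}
\sum_tr_t(\vI,p)-\sum_tg_t\le\kappa\Bigl(\frac{6H}\eta+13T\bar e+13\eta T\bar v\Bigr).
\label{eq:grid-regret}
\end{equation}

\paragraph{From the grid to all actions.}
Given $(\vI^\star,p^\star)\in\cI\times\cP$, round $p^\star$ down to $p\in\cP_T$ and choose $\vI\in\cG$ with $\|\vI-\vI^\star\|_1\le1/(2T)$. By Assumption~\ref{ass:monotone}, lowering the price does not lower demand, so it loses at most $1/T$ per round. The function $r_t(\cdot,p)$ is $2$-Lipschitz in $\ell_1$ and equals $u_t(\cdot,p)$ on $\cI$. Hence $r_t(\vI,p)\ge u_t(\vI^\star,p^\star)-2/T$.

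The seller earns $u_t(\vI_t,p_t)\ge r_t(\vI_t^{p_t},p_t)$. If $\eta=\sqrt{H/(T\bar v)}$, then \eqref{eq:Ee} and \eqref{eq:grid-regret} give
\[
R_T\le\kappa\bigl(19\sqrt{HT\bar v}+13T\bar e\bigr)+3\sqrt{TH}+2.
\]
Otherwise $T\bar v\le64H$, and the same bound follows from $R_T\le2T\le16\sqrt{HT}$. Substituting $\bar v=2^{13}J\Lambda^4$ and $T\bar e=4\sqrt T+3\Lambda^{3/2}(8\varepsilon T+4)$ proves the general bound. The linear case follows from Proposition~\ref{prop:families}(a). \qed

\subsection{Proof of Proposition~\ref{prop:families}}
(a) Use the blocks $[\overline p-2^{1-l}\Delta,\ \overline p-2^{-l}\Delta]$ for $1\le l\le\lceil\log_2T\rceil$. They cover $\cP_T$, and their discs lie in the half-plane $\re z\le\overline p$. There $\re(a-bz)\ge a-b\overline p\ge0$.

(b) Cut the blocks of (a) into pieces of length at most $1/G$. This adds at most $G\Delta$ blocks. Each new disc lies in the disc of its parent and in the strip $|\im z|\le1/G$. On this strip, $e^{-bz}$ and $1+e^{bz-a'}$ are non-zero elements of $\cS_1$. So every summand has non-negative real part, and so does the sum.

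(c) Use $J$ equal blocks, so that $2\ell=\Delta/J$. Let $P$ be the Taylor polynomial of $\log D_{t,j}$ of degree $s-1$ at the block center $c$, and put $\widetilde D=e^P$. On the block, $|\log D_{t,j}-P|\le G\ell^s\le\varepsilon$. On the disc, $|\im P(z)|\le|P(z)-P(c)|\le G(e^{\Delta/J}-1)$, which is at most $1$ for $J\ge J_0(G,\Delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}
\paragraph{Evaluating a weight.}
At $x=0$, the sum in \eqref{eq:Phi} lies in $[1/(m+1),nT+1]$. By the contraction property, the minimizer has $\ell_\infty$-norm at most $(\max_i|\log I_i|+\Lambda)/\alpha$. Here $I_i\ge\overline I_i/(2T)$ and $1/\alpha\le16\Lambda T$. Within distance $1$ of the minimizer, \eqref{eq:center} gives $\|\nabla\cL\|_1\le nT+5$. Polynomially many iterations of $\Phi$ therefore compute $F_k$ to within $1/T$.

The penalty $\chi$ and the nearest point in $\cI$ are computed by linear programming, and the kernels by linear algebra on $T$ points. Thus any single weight $w_t(\vI,p)$ can be computed from the stored history in polynomial time. It remains to sample from $\pi_t(\cdot\mid p)$.

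\paragraph{The weights are nearly log-concave.}
Fix $t$ and $p$, write $w=w_t(\cdot,p)$, and let $\mathcal T$ be the rounds of the current epoch of $p$ before $t$. Suppose \eqref{eq:Ea} holds on $\mathcal T$ for all $\vI\in\cG$. Since $\cI$ is convex,
\[
\psi(\vI):=\zeta\sum_{t'\in\mathcal T}r_{t'}(\vI,p)
\]
is concave on $\prod_i[0,\overline I_i]$. The reset rule and $\kappa=H$ give $\zeta\sum_{t'\in\mathcal T}\beta_{t'}(p)\le1$, so $|\log w-\psi|\le2$ on $\cG$. On each grid box, $\psi$ differs from its central value by at most $2\zeta T/(2T)\le1$. Hence $e^{-3}w(\vI)\le e^\psi\le e^3w(\vI)$ on the closed box with center $\vI$.

\paragraph{Mixing.}
Run the lazy Metropolis walk on $\cG$ that moves from $\vI$ to each neighbor $\vI'$ with probability $\min\{1,w(\vI')/w(\vI)\}/(4m)$. We use the following isoperimetric inequality \cite{lovasz1993}. If $\nu$ has a log-concave density on a convex body of diameter $D$, and $A_1,A_2,A_3$ is a measurable partition of the body, then
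\[
\nu(A_3)\ge\frac{2\dist_2(A_1,A_2)}{D}\min\{\nu(A_1),\nu(A_2)\}.
\]
Rescale the inventory box to the unit cube and give $\nu$ the density $e^\psi$. For $A\subset\cG$, let $A_1$ be the union of its grid boxes, and let $A_3$ be an outer neighborhood of $A_1$ whose width tends to zero. In the limit, $\nu(A_3)$ divided by the width is the integral of $e^\psi$ over the facets separating $A$ from $A^c$. Facets have area $T^{1-m}$ and boxes have volume $T^{-m}$, so
\[
e^3T\sum_{\substack{\vI\in A,\ \vI'\notin A\\ \text{neighbors}}}\min\{w(\vI),w(\vI')\}\ge\frac{2e^{-3}}{\sqrt m}\min\{w(A),w(A^c)\}.
\]
The conductance is therefore at least $\phi_*:=e^{-6}/(2m^{3/2}T)$.

A lazy reversible chain with conductance at least $\phi_*$ is within total variation $(1-\phi_*^2/2)^N/\pi_{\min}$ of its stationary law after $N$ steps, where $\pi_{\min}$ is the least stationary probability \cite{sinclair1989}. Here $\log(1/\pi_{\min})\le m\log T+3T+4$. A fixed polynomial number of steps gives error at most $\delta/(2T^2)$.

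\paragraph{Coupling.}
Couple this implementation with the exact algorithm, which makes $T^2$ inventory draws. While the two runs agree and \eqref{eq:Ea} holds for all past intervals, each draw can be made to agree except with probability $\delta/(2T^2)$. The good event of the exact run fails with probability at most $\delta/2$. So with probability at least $1-\delta$, the runs coincide and the regret bound holds. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Instances.}
Fix a smooth $\varphi:\R\to[0,1]$ supported in $[0,1]$ with maximum $1$, and let $c:=1/(4\max_{0\le i\le s}\|\varphi^{(i)}\|_\infty)\le1/4$. Put $J:=\lceil T^{1/(2s+1)}\rceil\ge2$ and
\[
\theta_0:=0,\qquad\theta_l(p):=cJ^{-s}\varphi\bigl(J(p-3)-l+1\bigr)\quad(1\le l\le J).
\]
These functions and their first $s$ derivatives are bounded by $1/4$. In each round of instance $l$, draw $\xi$ uniformly from $[-1,1]$ and set
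\[
W(p):=\frac{52}p-10+\xi+\theta_l(p)(1-\xi^2).
\]
An independent fair coin then selects the demand curve $W(p)$ or $50-7p-W(p)$. The mean demand is $25-7p/2$ in every instance.

For $0\le\theta\le1/4$, the map $\xi\mapsto\xi+\theta(1-\xi^2)$ is an increasing bijection of $[-1,1]$. Hence $2\le W\le9$ and $13\le50-7p-W\le27$. Also $-7<W'<0$, so both curves decrease. They are bounded away from zero and have bounded derivatives up to order $s$, so they are $s$-smooth with $G$ depending only on $s$. The expected profit at price $p$ is
\[
\frac p2\bigl(10+\E W(p)\bigr)=26+\frac{p\,\theta_l(p)}3.
\]
In instance $l\ge1$, every price outside $A_l:=(3+(l-1)/J,\ 3+l/J)$ thus loses at least $cJ^{-s}$ against the best price.

\paragraph{Indistinguishability.}
Given the price, the observation is a known function of the coin and of $\xi+\theta_l(p)(1-\xi^2)$. Let $P_\theta$ be the law of $\xi+\theta(1-\xi^2)$. A change of variables gives
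\[
\mathrm{KL}(P_0\|P_\theta)\le\chi^2(P_0\|P_\theta)=\frac12\int_{-1}^1(1-2\theta\xi)^2\,d\xi-1=\frac43\theta^2.
\]
Let $N_l$ count the rounds with $p_t\in A_l$, and choose $l\ge1$ for which $N_l$ has mean at most $T/J$ in instance $0$. By the chain rule, the divergence between the laws of the history in instances $0$ and $l$ is at most $\frac43c^2J^{-2s}T/J\le1/12$. By Pinsker's inequality, their total variation distance is less than $1/4$. So in instance $l$ we have $\E N_l\le T/J+T/4\le3T/4$, and
\[
\E R_T\ge\frac{cJ^{-s}T}4\ge\frac{c}{2^{s+2}}\,T^{(s+1)/(2s+1)}.
\]
This completes the proof. \qed

\end{document}
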